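# The Minimax Regret of Distributed Online Aggregative Optimization with Privately Observed Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies distributed online aggregative optimization when each agent observes its own version of the dynamics and the environment follows their average. The observations are non-expansive, but they may disagree and change arbitrarily from round to round. The minimax dynamic regret of every agent on every connected graph is determined up to absolute constants. For linear dynamics it is $\min\{T,\Gamma\sqrt{T(1+C_T)}\}$, where $C_T$ is the deviation from the averaged dynamics and $\Gamma$ is an explicit function of the sizes of the balls around the agent. For nonlinear dynamics with an equilibrium, a second explicit factor replaces $\Gamma$. On a planar grid of $N$ agents the two factors are $\sqrt N$ and $\sqrt{N\log N}$. It is also shown that the agents need not estimate the dynamics at all. Without transmitting any model, they can reach average regret $O(D\sqrt{T(1+C_T)})$ on a graph of diameter $D$, which is optimal on cycles and grids.

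**Keywords:** online optimization; aggregative variable; unknown dynamics; minimax regret; volume growth

**MSC:** 68W15; 68W27

## 1. Introduction

In distributed online optimization, a network of agents minimizes a time-varying cost of which each agent sees only one part. In the aggregative version, the local costs also depend on a network-wide average, such as the center of a robot formation. Gradient tracking methods for this problem were developed in [1–3].

When the optimum moves according to a dynamical model, the regret should depend only on its deviation $C_T$ from that model. Hall and Willett [4] obtained such bounds by dynamic mirror descent, and the optimal centralized order $\sqrt{T(1+C_T)}$ was established in [5]. Shahrampour and Jadbabaie [6] treated networks in which the model is common knowledge. For static regret, the optimal dependence on the spectral gap was found in [7], up to logarithms.

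In practice, no single agent knows the model. Following [8], Yang, Wang, Zhang, Lin and Huang [9] let agent $j$ observe a matrix $A_{j,t}$ and measured the deviation from the average of these matrices. They estimate this average by distributed average tracking and obtain regret $O(\eta T+(1+C_T)/\eta)$ with step size $\eta$. Their analysis needs successive observations to differ by $O(\eta)$, the average to lie within $O(\eta)$ of the identity, and the costs to satisfy a two-sided Lipschitz condition. A $\sqrt T$ regret is thus obtained only for dynamics that tend to the identity as $T$ grows. No lower bound is given.

Two other lines of work are related. In [10], agents identify a fixed stable matrix from stochastic gradient data. In the theory of blended dynamics, heterogeneous agents approximately follow their averaged vector field, using strong coupling or a slowed time scale [11,12]. These results do not cover an environment that takes a full, arbitrary step in every communication round.

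This paper asks whether a network can follow such an environment, and at what price. The averaged model of a round cannot be known until the environment has moved several more steps. The contributions are as follows.

1. A $\sqrt{T(1+C_T)}$ regret is possible with no restriction on the speed, time variation or disagreement of non-expansive observations.
2. The optimal network factor is found for every agent of every graph, for both linear and nonlinear dynamics (Theorem 1).
3. An algorithm that never transmits a model attains the optimal average regret on cycles and grids (Theorem 2).

Sections 2 and 3 give the preliminaries and the problem. Section 4 states the algorithms and results, Section 5 evaluates them on common networks, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations

$\|\cdot\|$ is the Euclidean norm and $[N]=\{1,\dots,N\}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. For families of vectors $a=(a_j)_{j\in[N]}$ and $a'$, let

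$$\bar a=\frac1N\sum_j a_j,\qquad a^\perp_j=a_j-\bar a,\qquad \langle a,a'\rangle=\frac1N\sum_j\langle a_j,a'_j\rangle,\qquad |a|^2=\langle a,a\rangle .$$

A single vector is identified with a constant family. For a sequence in time, $\|a\|_2^2=\sum_t|a_t|^2$.

### 2.2. Graph Theory

Consider a connected undirected graph with $N\ge2$ nodes and diameter $D$. Fix a node $i$ and put

$$d_j=\max\{1,\operatorname{dist}(i,j)\},\qquad D_i=\max_jd_j,\qquad B_r=\{j:d_j\le r\},\qquad \omega_r=\frac{N-|B_r|}{|B_r|}$$

for integers $r\ge1$. Let $m\ge0$ be the number of radii with $|B_r|\le N/2$. The two network factors are

$$\Gamma_i^2=D_i+\max_{r\ge1}r^2\omega_r,\qquad \Lambda_i^2=\Gamma_i^2+\sum_{r=1}^m r\,\omega_r. \tag{1}$$

Let $a$ be a family in a Hilbert space with $\bar a=0$, and let $a^{(r)}$ be its mean over $B_r$. Then

$$\|a^{(r)}\|\le\sqrt{\omega_r}\,|a|,\qquad \sum_{r\le m}\|a^{(r)}\|\le\sqrt2\,\Lambda_i|a|. \tag{2}$$

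Indeed, $\chi_r=\frac{N}{|B_r|}\mathbf 1_{B_r}-1$ satisfies $\langle\chi_r,\chi_{r'}\rangle=\omega_{\max(r,r')}$. For unit vectors $\nu_r$ one has $\langle\nu_r,a^{(r)}\rangle=\langle\chi_r\nu_r,a\rangle$ and $|\sum_{r\le m}\chi_r\nu_r|^2\le\sum_{r\le m}(2r-1)\omega_r$. Cauchy–Schwarz gives (2).

On a breadth-first tree rooted at $i$, broadcasting a vector or collecting an exact average takes $D_i$ rounds. A new operation can be started in every round.

### 2.3. Non-Expansive Maps and Other Tools

A map is non-expansive if it is 1-Lipschitz. The following standard facts are used.

- **(F1)** The projection $\Pi$ onto a closed convex set satisfies $\|\Pi x-\Pi y\|^2\le\langle\Pi x-\Pi y,x-y\rangle$.
- **(F2)** A non-expansive map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends non-expansively to $\mathbb R^n$ [13].
- **(F3)** Hardy's inequality in dual form states that $\sum_{k\ge1}\big(\sum_{r\ge k}a_r/r\big)^2\le4\sum_ra_r^2$ [14].
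- **(F4)** Take finitely many continuous convex functions on a compact convex subset of a topological vector space. If each convex combination has minimum at most $0$, then all of them are at most $0$ at a common point [15].
- **(F5)** Exponential weights with prior $\pi$ and rate $\lambda$ has regret at most $\lambda^{-1}\ln(1/\pi_k)+\lambda H^2T/8$ against expert $k$, if each round's losses lie in an interval of length $H$ [16].

## 3. Problem Formulation

Let $\mathcal X$ be a nonempty closed convex subset of $\mathcal Q=\{x\in\mathbb R^n:\|x\|\le Q\}$. Agent $j$ holds $\psi_j:\mathbb R^n\to\mathbb R^d$. The global cost and the averaged dynamics are

$$f_t(x)=\frac1N\sum_jf_{j,t}(x,v(x)),\qquad v(x)=\frac1N\sum_j\psi_j(x),\qquad \bar A_t=\frac1N\sum_jA_{j,t}. \tag{3}$$

In round $t\in[T]$, agent $j$ chooses $x_{j,t}\in\mathcal X$. It then observes $f_{j,t}$ and the map $A_{j,t}:\mathbb R^n\to\mathbb R^n$, and exchanges one message with each neighbor. Thus $x_{i,t}$ can depend on $(f_{j,s},A_{j,s})$ only if $s+d_j\le t$.

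**Distributed Online Aggregative Optimization Problem:** Minimize

$$\operatorname{Reg}_i(T)=\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(u_t)\big)$$

against every sequence $u_1,\dots,u_T\in\mathcal X$, in particular the minimizers of the $f_t$. The bounds are expressed through

$$\theta_t=u_{t+1}-\bar A_t(u_t),\qquad C_T=\sum_{t<T}\|\theta_t\|,\qquad K=1+C_T/Q .$$

**Assumption 1.** The graph is undirected and connected. The agents know the graph, $\mathcal X$, $Q$, $T$ and the constant $L$ below.

**Assumption 2.** The functions $f_{j,t}$ and $\psi_j$ are differentiable. On $\mathcal X$, each $f_t$ is convex and $\|\nabla f_t\|\le L$.

**Assumption 3.** Every $A_{j,t}$ is non-expansive. There are an unknown point $p\in\mathcal Q$ and an unknown family $b$ with $\bar b=0$ such that $A_{j,t}(p)=p+b_j$ for all $j$ and $t$.

**Remark 1.** Every sequence of matrices with $\|A_{j,t}\|\le1$ satisfies Assumption 3 with $p=0$ and $b=0$. These instances form the *linear class*. The *general class* consists of all instances satisfying the assumptions. It includes all time-invariant non-expansive self-maps of $\mathcal X$: compose them with $\Pi_{\mathcal X}$ and obtain $p$ from Brouwer's theorem.

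## 4. Main Result

By the chain rule, with $\nabla\psi_j\in\mathbb R^{n\times d}$,

$$\nabla f_t(x)=\frac1N\sum_j\big[\nabla_1f_{j,t}(x,v(x))+\nabla\psi_j(x)\mu\big],\qquad \mu=\frac1N\sum_j\nabla_2f_{j,t}(x,v(x)).$$

Three successive averages therefore give $f_t(x)$ and $\nabla f_t(x)$ exactly.

**Algorithm 1 (models are relayed).** Agent $i$ sets $\tau=6D_i$ and $z_1=0$, and uses

$$x_{i,t}=\Pi_{\mathcal X}(\hat z_t), \tag{4a}$$

$$w_t=\eta g_t,\qquad g_t=\nabla f_t(x_{i,t})+L\nu_t, \tag{4b}$$

$$z_{t+1}=\Pi_{\mathcal Q}\big(\bar A_t(z_t-w_t)\big). \tag{4c}$$

Here $\nu_t$ is the unit vector along $\hat z_t-x_{i,t}$, or $0$ if these points coincide. The point $\hat z_t$ is a prediction of $z_t$, supplied by Lemma 2 or 3.

The prediction uses only the *view at round $t$*. The view consists of $t$, the family $b$, the maps $A_{j,s}$ with $s+d_j\le t$, and the vectors $w_s$ with $s+\tau\le t$. It determines $z_s$ for $s\le t-\tau+1$. Appendix D shows how $b$ is obtained.

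**Algorithm 2 (no model is transmitted).** Set $\tau=8D$, $\kappa=1/(4\tau)$ and $\beta=1/(256\tau^2)$. During the first $2D\tau$ rounds, the agents play a common point and compute

$$p_0=0,\qquad p_{k+1}=\frac1N\sum_jA_{j,1}(p_k),\qquad c_j^0=\frac1\tau\sum_{k=0}^{\tau-1}\big(A_{j,1}(p_k)-p_{k+1}\big).$$

Renumber the remaining rounds from $1$, choose a common $y_{j,1}\in\mathcal X$, and define

$$y_{j,t+1}=\Pi_{\mathcal X}\big(A_{j,t}(y_{j,t}-w_{j,t})-c_{j,t}\big), \tag{5a}$$

$$w_{j,t}=\eta\nabla f_t(\bar x_t)+\kappa(x_{j,t}-\bar x_t), \tag{5b}$$

$$c_{j,t}=c_j^0+\beta\sum_{1\le s\le t-2\tau}(y_{j,s+1}-\bar y_{s+1}). \tag{5c}$$

The decision $x_{j,t}$ is the value that (5a) gives for $y_{j,t}$ when all $w_{j,s}$ with $s>t-\tau$ are replaced by zero. This is implementable, because agent $j$ knows $w_{j,s}$ by round $s+\tau$ and $\bar y_{s+1}$ by round $s+2\tau$.

**Remark 2.** Table 1 compares the settings. Several ingredients are borrowed:

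- Step (4c) is dynamic mirror descent [4], and the term $L\nu_t$ comes from [17].
- The comparison of $x$ with $y$ in (5) is a perturbed iterate argument [18], and (5c) is integral action as in [19].
- The predictor of Lemma 2 follows the indefinite least-squares approach to $H^\infty$ filtering [20].
- Lemma 1 quantifies the classical strict convexity argument for averages of non-expansive maps [21].
- Step sizes are combined as in [5], with the treatment of delays in [22].

**Table 1.** Settings and optimality guarantees.

| Reference | Aggregative terms | Dynamics | Optimal network factor |
|---|---|---|---|
| [2,3] | Yes | None | Not shown |
| [6] | No | Known to all agents | Not shown |
| [7] | No | None (static regret) | Worst-case graph, up to logarithms |
| [9] | Yes | Private, linear, slowly varying, mean near the identity | Not shown |
| This paper | Yes | Private, linear or nonlinear, arbitrarily fast | Every graph and agent, up to constants |

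The lemmas and theorems follow, with proofs in Appendices A–H. Define the disagreement family $\Delta_t(x)$, which has mean zero, by

$$\Delta_t(x)_j=A_{j,t}(x)-\bar A_t(x)-b_j .$$

**Lemma 1.** *Under Assumption 3, for all $x,y\in\mathbb R^n$ and every comparator,*

$$|\Delta_t(x)-\Delta_t(y)|^2\le\|x-y\|^2-\|\bar A_t(x)-\bar A_t(y)\|^2,\qquad \sum_{t<T}|\Delta_t(u_t)|^2\le4Q^2K. \tag{6}$$

Thus the averaged map contracts wherever the observations disagree, and this limits the disagreement along any trajectory. Counting the disagreement as extra deviation would give only a $T^{3/4}$ regret. The algorithms instead pay for its square.

In the next two lemmas, $z$ follows (4c) with arbitrary inputs $w_t$, and $\delta_t=\Delta_t(z_t-w_t)$ for $t<T$.

**Lemma 2.** *In the linear class, a prediction can be computed from the view by one convex quadratic minimization per round so that*

$$\|\hat z-z\|_2\lesssim\Gamma_i\|\delta\|_2+\tau\|w\|_2 .$$

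**Lemma 3.** *In the general class, there is a deterministic function of the view such that*

$$\|\hat z-z\|_2\lesssim\Lambda_i\|\delta\|_2+\tau\|w\|_2 .$$

Write $M_i=\Gamma_i$ for the linear class and $M_i=\Lambda_i$ for the general class.

**Lemma 4.** *Under Assumptions 1–3, Algorithm 1 satisfies $\operatorname{Reg}_i(T)\lesssim Q^2K/\eta+\eta L^2M_i^2T$.*

For a family $x$ of decisions, let $\ell_t(x)=f_t(\bar x)+L|x^\perp|$. This function is convex and is at least $\frac1N\sum_jf_t(x_j)$.

**Lemma 5.** *Under Assumptions 1–3, Algorithm 2 satisfies*

$$\sum_{t=1}^T\big(\ell_t(x_t)-f_t(u_t)\big)\lesssim D\big(Q^2K/\eta+\eta L^2T\big).$$

The next two lemmas give random instances with $\mathcal X=\mathcal Q$, $u_t=\arg\min f_t$ and $C_T=0$. They apply to every algorithm, with messages of any size.

**Lemma 6.** *Let $U$ be a set of $\alpha N$ agents with $0<\alpha<1$. Let $r<T$ be an integer with $r\alpha\ge1/2$. There is a random linear instance with $n=2$ on which every agent $j$ at distance greater than $r$ from $U$ has*

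$$\mathbb E\operatorname{Reg}_j(T)\gtrsim LQ\min\Big\{T,\ r\sqrt{T\alpha/(1-\alpha)}\Big\}.$$

**Lemma 7.** *Suppose $1\le m<T$, and let $S=\sum_{r\le m}r/|B_r|$. For sufficiently large $n$, there is a random instance in the general class on which*

$$\mathbb E\operatorname{Reg}_i(T)\gtrsim LQ\min\{T,\sqrt{NST}\}.$$

**Theorem 1.** *Consider either class on any connected graph, under Assumptions 1–3.*

*(a) A deterministic algorithm that does not know $C_T$ achieves, for every agent and every comparator,*

$$\operatorname{Reg}_i(T)\lesssim LQ\min\Big\{T,\ M_i\sqrt{T(1+C_T/Q)}\Big\}.$$

*(b) Fix an agent $i$, $T\ge1$ and $C\ge0$. Let $\mathcal X=\mathcal Q$, with $n=2$ in the linear class and $n$ sufficiently large in the general class. For every algorithm, possibly randomized, some instance and comparator with $C_T\le C$ give*

$$\mathbb E\operatorname{Reg}_i(T)\gtrsim LQ\min\Big\{T,\ M_i\sqrt{T(1+C/Q)}\Big\}.$$

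**Theorem 2.** *(a) Under Assumptions 1–3, a deterministic algorithm that does not know $C_T$ achieves, for every comparator,*

$$\frac1N\sum_i\operatorname{Reg}_i(T)\lesssim LQD\sqrt{T(1+C_T/Q)}.$$

*Each agent evaluates only its own maps, and each edge carries $O((n+d)\log 2T)$ real numbers per round.*

*(b) Suppose two sets of at least $N/4$ agents are at distance greater than an integer $r\ge2$, and $T\ge r^2(1+C/Q)$. Then every algorithm has expected average regret $\gtrsim LQr\sqrt{T(1+C/Q)}$ on some linear instance with $n=2$ and $C_T\le C$. This holds with unrestricted messages and with minimizers as comparators.*

**Remark 3.** The regret in [9] sums each local cost at the local decision. If each $x\mapsto f_{j,t}(x,v(x))$ is $L$-Lipschitz, this sum is at most $N\ell_t(x_t)$. The proof of Theorem 2(a) therefore bounds that regret too, with the normalizing factor $N$. The two sets of hypotheses are not nested, since [9] does not require the individual observations to be non-expansive.

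**Remark 4.** Neither part of Assumption 3 can simply be dropped.

First, in Appendix F replace $1/(2T)$ by a fixed $\epsilon\le1/2$ and divide every matrix by $\rho$. The mean becomes a rotation, and all norms are at most $1+\epsilon$. The same proof then gives regret $\gtrsim LQT\min\{1,r\sqrt{\epsilon\alpha/(1-\alpha)}\}$, which is linear in $T$.

Second, let the $u_t$ be independent and uniform on two antipodal points of norm $Q$. Let a non-neighbor of $i$ hold the cost (13) below and the translation $x\mapsto x+N(u_{t+1}-u_t)$, and let all other maps be identities. All maps are isometries and $C_T=0$. Yet $x_{i,t}$ is independent of $u_t$, so the regret is again linear.

## 5. Examples

Consider robots that escort a moving target, as in [3,9], each with its own observation of the target's motion law. The effect of the network can be read from (1), so no simulation is needed.

On a toroidal grid of fixed dimension $k$, $|B_r|$ has order $r^k$ up to the diameter, which has order $N^{1/k}$. Two opposite slabs satisfy Theorem 2(b). On a bounded-degree expander, $|B_r|$ grows exponentially until it reaches $N/2$. These facts give Table 2. Its first column of factors is $\sqrt{D_i}$. This follows from Appendix D with $\delta=0$ and the first lower bound in Appendix H.

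**Table 2.** Order of the optimal factor multiplying $LQ\sqrt{TK}$ for large $T/K$.

| Network | One agent, common model | One agent, private linear models | One agent, private nonlinear models | Network average, private models |
|---|---|---|---|---|
| Complete graph | $1$ | $1$ | $1$ | $1$ |
| Cycle | $N^{1/2}$ | $N$ | $N$ | $N$ |
| Grid, $k=2$ | $N^{1/4}$ | $\sqrt N$ | $\sqrt{N\log N}$ | $\sqrt N$ |
| Grid, $k\ge3$ | $N^{1/(2k)}$ | $\sqrt N$ | $\sqrt N$ | $N^{1/k}$ |
| Bounded-degree expander | $\sqrt{\log N}$ | $\sqrt N$ | $\sqrt N$ | $O(\log N)$ |

Private observation leaves the dependence on $T$ and $C_T$ unchanged. It squares an agent's network factor on cycles and planar grids, and increases it exponentially on expanders.

## 6. Conclusions

A network can follow the average of private non-expansive dynamics however fast they move or change. The regret of each agent is determined by the volume growth around it, and the optimal average regret on grids requires no exchange of models.

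Some questions remain. Theorem 1 allows unrestricted messages. Its nonlinear predictor is shown to exist but is not shown to be efficiently computable, and its nonlinear lower bound uses high dimension. The exact average regret on arbitrary graphs is not determined here.

## Appendix A

**Proof of Lemma 1.** The family $a_j=A_{j,t}(x)-A_{j,t}(y)$ has $|a|\le\|x-y\|$ and $a^\perp=\Delta_t(x)-\Delta_t(y)$. The first claim follows from $|a^\perp|^2=|a|^2-\|\bar a\|^2$.

For nonnegative numbers $s,s',\vartheta$,

$$s\le\min\{2Q,\ s'+\vartheta\}\quad\Longrightarrow\quad s^2\le s'^2+4Q\vartheta. \tag{7}$$

Since $\bar A_t(p)=p$ and $\Delta_t(p)=0$, the first claim and (7) give

$$|\Delta_t(u_t)|^2\le\|u_t-p\|^2-\|u_{t+1}-p\|^2+4Q\|\theta_t\|.$$

Summing over $t<T$ proves the second claim. ∎

## Appendix B

**Proof of Lemma 2.** Define

$$q_{s,r}(y,y')=\min\big\{\Gamma_i^2|a|^2+\tau^2\|\mu\|^2+\tau^2\|\mu'\|^2\big\},$$

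where the minimum is over vectors $\mu,\mu'$ and families $a$ such that

$$\bar a=0,\qquad y'=A_{j,s}(y-\mu)-a_j+\mu'\quad\text{for all }j\in B_r .$$

These constraints are always feasible. If $\hat A$ is the mean of $A_{j,s}$ over $B_r$, take $\mu=0$, $\mu'=y'-\hat Ay$, and $a_j=(A_{j,s}-\hat A)y$ on $B_r$ and zero elsewhere. Hence $q_{s,r}$ is a positive semidefinite quadratic form. It is nondecreasing in $r$ and is determined by the view at round $s+r$.

Averaging the constraint over $B_r$ and using (2) gives, for $r\le\tau$,

$$\|y'\|\le\|y\|+\sqrt{\omega_r}|a|+\|\mu\|+\|\mu'\|\le\|y\|+\frac1r\sqrt{3q_{s,r}(y,y')}. \tag{8}$$

For the true sequence, take $a=\delta_s$, $\mu=w_s$ and $\mu'=z_{s+1}-\bar A_s(z_s-w_s)$. Since $\bar A_sz_s\in\mathcal Q$, we have $\|\mu'\|\le\|w_s\|$. Thus

$$q_{s,r}(z_s,z_{s+1})\le\Gamma_i^2|\delta_s|^2+2\tau^2\|w_s\|^2. \tag{9}$$

Let $\mathcal Y_t$ be the affine space of sequences $(y_1,\dots,y_t)$ with $y_s=z_s$ for $s\le s_0:=\max\{1,t-\tau+1\}$. Put

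$$J_t(y)=12\sum_{s<t}q_{s,t-s}(y_s,y_{s+1})-\sum_{s<t}\|y_s-\hat z_s\|^2 .$$

The prediction is $\hat z_t=y_t^*$, where $y^*$ minimizes $J_t$ on $\mathcal Y_t$. We show by induction that a minimizer exists and that

$$J_t(y)\ge\|y_t-\hat z_t\|^2\qquad(y\in\mathcal Y_t). \tag{10}$$

The case $t=1$ is trivial. For $t>1$, truncation maps $\mathcal Y_t$ into $\mathcal Y_{t-1}$. Monotonicity of $q$ and the induction hypothesis give

$$J_t(y)\ge J_{t-1}(y)-\|y_{t-1}-\hat z_{t-1}\|^2\ge0 .$$

A quadratic function bounded below attains its minimum. For $y^*+h\in\mathcal Y_t$,

$$J_t(y^*+h)=J_t(y^*)+12\sum_{s<t}q_{s,t-s}(h_s,h_{s+1})-\sum_{s<t}\|h_s\|^2 .$$

Because $h_s=0$ for $s\le s_0$, inequality (8) gives

$$\|h_{t-k+1}\|\le\sum_{r=k}^{t-s_0}\frac1r\sqrt{3q_{t-r,r}(h_{t-r},h_{t-r+1})}.$$

By (F3), $\sum_{s\le t}\|h_s\|^2\le12\sum_{s<t}q_{s,t-s}(h_s,h_{s+1})$. Hence $J_t$ is convex on $\mathcal Y_t$ and $J_t(y^*+h)\ge\|h_t\|^2$, which is (10).

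Taking $t=T$ and $y=z$ in (10), and using (9), gives $\|\hat z-z\|_2^2\le12\Gamma_i^2\|\delta\|_2^2+24\tau^2\|w\|_2^2$. ∎

## Appendix C

**Proof of Lemma 3.** First draw the instance $(A,b,w)$ from a known, finitely supported distribution. Let $\mathcal F_t$ be generated by the view at round $t$, defined by the same rule for $t>T$.

Work in the Hilbert space of random sequences $(Y_s)_{s<T}$ with $\|Y\|^2=\sum_s\mathbb E\|Y_s\|^2$. Each $\delta_j=(\delta_{j,s})_s$ belongs to this space, and $|\delta|^2=\mathbb E\|\delta\|_2^2$. The operators

$$(P_rY)_s=Y_s-\mathbb E[Y_s\mid\mathcal F_{s+r}]$$

form a decreasing sequence of orthogonal projections.

Put $Z_s=z_{s+1}$ and $V_r=\|P_rZ\|$. Then $V_\tau=0$, and $V_1^2$ is the expected squared error of the predictor $\hat z_t=\mathbb E[z_t\mid\mathcal F_t]$. Since $z_1=0$, we also have $\|P_rz\|\le V_{r+1}$.

Let $Y_s=\bar A_s(z_s-w_s)$. Applying (F1) to two conditionally independent copies gives $\langle P_rZ,Y\rangle\ge V_r^2$. For $j\in B_r$, the map $A_{j,s}-b_j$ is $\mathcal F_{s+r}$-measurable and non-expansive, so it does not increase conditional variance. It sends $z_s-w_s$ to $Y_s+\delta_{j,s}$. Hence $\|P_r(Y+\delta_j)\|\le V_{r+1}+\|w\|$, and

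$$\langle P_rZ,\delta_j\rangle\le-V_r(V_r-V_{r+1})+V_r\|w\|\qquad(j\in B_r). \tag{11}$$

*Small balls.* Averaging (11) over $B_r$ gives $V_r-V_{r+1}\le\|\delta^{(r)}\|+\|w\|$. By (2),

$$V_1-V_{m+1}\le\sqrt2\,\Lambda_i|\delta|+\tau\|w\|.$$

*Large balls.* Let $m<r<\tau$ and $E_r=V_r^2-V_{r+1}^2$. For $j\notin B_r$, write $P_r=P_{d_j}+(P_r-P_{d_j})$ and use (11) at radius $d_j$. This gives

$$\langle P_rZ,\delta_j\rangle\le V_r\|w\|+\|\delta_j\|\big(V_r^2-V_{d_j}^2\big)^{1/2}.$$

Add these bounds to those in (11). Since $\bar\delta=0$, $|B_r|>N/2$ and $V_r(V_r-V_{r+1})\ge E_r/2$,

$$\frac{E_r}4\le V_r\|w\|+\frac1N\sum_{j\notin B_r}\|\delta_j\|\big(V_r^2-V_{d_j}^2\big)^{1/2}.$$

Summing over $r$ yields

$$\frac{V_{m+1}^2}{4}\le\tau V_{m+1}\|w\|+\frac1N\sum_j\|\delta_j\|S_j,\qquad S_j=\sum_{m<r<d_j}\big(V_r^2-V_{d_j}^2\big)^{1/2}.$$

By Cauchy–Schwarz, $S_j^2\le d_j\sum_{m<k<d_j}kE_k$. The fraction $\alpha_r$ of agents outside $B_r$ is at most $\omega_r\le\Gamma_i^2/r^2$, so

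$$\frac1N\sum_{j:\,d_j>k}d_j=k\alpha_k+\sum_{r\ge k}\alpha_r\le\frac{3\Gamma_i^2}k .$$

Therefore $\frac1N\sum_jS_j^2\le3\Gamma_i^2V_{m+1}^2$, and $V_{m+1}\le4\tau\|w\|+4\sqrt3\,\Gamma_i|\delta|$. Altogether, $V_1\le9\Lambda_i|\delta|+5\tau\|w\|$.

*Removing the distribution.* The maps from views to $\mathcal Q$ form a compact convex set in the product topology. Each instance defines on this set the continuous convex function

$$\|\hat z-z\|_2^2-106\big(\Lambda_i^2\|\delta\|_2^2+\tau^2\|w\|_2^2\big).$$

We have shown that every finite convex combination of these functions has minimum at most $0$. By (F4) and the finite intersection property, one predictor makes all of them at most $0$. ∎

## Appendix D

**Proof of Lemma 4.** In the linear class $b=0$. In the general class, agent $i$ waits $D_i$ rounds to receive all $A_{j,1}$ and then starts the algorithm. By (6), every fixed point $p'$ of $\bar A_1$ has $\Delta_1(p')=0$, so $b_j=A_{j,1}(p')-p'$. The wait costs at most $2LQ\min\{T,D_i\}\le2LQM_i\sqrt T$, which the claimed bound absorbs.

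By the projection property, $\langle\nu_t,\hat z_t-u_t\rangle\ge\|\hat z_t-x_{i,t}\|$. Convexity then gives

$$f_t(x_{i,t})-f_t(u_t)\le\langle g_t,\hat z_t-u_t\rangle,\qquad\|g_t\|\le2L .$$

By (6) and (7), for $t<T$,

$$\|z_{t+1}-u_{t+1}\|^2\le\|z_t-w_t-u_t\|^2-|\delta_t-\Delta_t(u_t)|^2+4Q\|\theta_t\|.$$

Sum these inequalities and add $0\le\|z_T-w_T-u_T\|^2$. Lemma 1 gives $\sum_t|\delta_t-\Delta_t(u_t)|^2\ge\frac12\|\delta\|_2^2-4Q^2K$. Hence

$$2\eta\sum_t\langle g_t,z_t-u_t\rangle\le8Q^2K+4\eta^2L^2T-\tfrac12\|\delta\|_2^2 .$$

Lemmas 2 and 3 hold for every input sequence, including the one generated by (4b). Thus, for an absolute constant $c$,

$$\operatorname{Reg}_i(T)\le\frac{4Q^2K}\eta+2\eta L^2T-\frac{\|\delta\|_2^2}{4\eta}+cLM_i\sqrt T\,\|\delta\|_2+c\tau\eta L^2T .$$

The two terms containing $\delta$ sum to at most $c^2\eta L^2M_i^2T$. Since $\tau\le6M_i^2$, the lemma follows. ∎

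## Appendix E

**Proof of Lemma 5.** The initial phase costs at most $2LQ\min\{T,\tau^2/4\}\le\tau LQ\sqrt T$, which the claimed bound absorbs. By (6), $\sum_k|\Delta_1(p_k)|^2\le\|p\|^2\le Q^2$. Since $c^0-b$ is the mean of $\tau$ of these families,

$$|c^0-b|^2\le Q^2/\tau .$$

Also $\bar c_t=0$ for all $t$. From now on, $T$ denotes the number of remaining rounds.

Put $e_t=y_t-u_t$ and $h_t=y_{t+1}^\perp$. Before projection, the point in (5a) equals $u_{t+1}+a_{j,t}+\xi_{j,t}$, where

$$a_{j,t}=A_{j,t}(y_{j,t}-w_{j,t})-A_{j,t}(u_t),\qquad \xi_t=\Delta_t(u_t)+b-c_t-\theta_t .$$

By (F1), $|e_{t+1}|^2\le\langle e_{t+1},a_t+\xi_t\rangle$. Since $|a_t|\le|e_t-w_t|$, it follows that

$$|e_{t+1}|^2\le|e_t-w_t|^2+2\langle h_t,\Delta_t(u_t)+b-c_t\rangle+4Q\|\theta_t\|.$$

Sum over $t<T$, add $0\le|e_T-w_T|^2$, and use Lemma 1:

$$\sum_t\langle w_t,e_t\rangle\le2Q^2K+\tfrac12\|w\|_2^2+2Q\sqrt K\|h\|_2+\sum_{t<T}\langle h_t,b-c_t\rangle. \tag{12}$$

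*The integral term.* With $H=\sum_{t<T}h_t$,

$$\sum_{s\le t-2\tau}\langle h_s,h_t\rangle=\tfrac12|H|^2-\tfrac12\sum_{|s-t|<2\tau}\langle h_s,h_t\rangle\ge\tfrac12|H|^2-2\tau\|h\|_2^2 .$$

The last sum in (12) is therefore at most

$$\langle H,b-c^0\rangle-\frac\beta2|H|^2+2\beta\tau\|h\|_2^2\le128\tau Q^2+\frac{\|h\|_2^2}{128\tau}.$$

In addition, $2Q\sqrt K\|h\|_2\le128\tau Q^2K+\|h\|_2^2/(128\tau)$.

*The delay.* Non-expansiveness gives $\|x_{j,t}-y_{j,t}\|\le\sum_{t-\tau<s<t}\|w_{j,s}\|$, so $\|x-y\|_2\le(\tau-1)\|w\|_2$. Put

$$R=\sum_t\big(f_t(\bar x_t)-f_t(u_t)\big),\qquad P=\|x^\perp\|_2,\qquad E=\eta L\sqrt T .$$

By (5b) and convexity,

$$\sum_t\langle w_t,e_t\rangle\ge\eta R+\kappa P^2-(\tau-1)\|w\|_2^2,\qquad \|w\|_2^2\le E^2+\kappa^2P^2 .$$

Moreover, $\|h\|_2\le P+\tau\|w\|_2$, so $\|h\|_2^2\le4P^2+2\tau^2E^2$. Substituting these bounds in (12) gives

$$\eta R+\frac{P^2}{8\tau}\le258\tau Q^2K+2\tau E^2 .$$

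Finally, $L\sqrt T P\le P^2/(8\tau\eta)+2\tau\eta L^2T$. Hence

$$\sum_t\big(\ell_t(x_t)-f_t(u_t)\big)\le R+L\sqrt TP\le\frac{258\tau Q^2K}\eta+4\tau\eta L^2T. \qquad ∎$$

## Appendix F

In this appendix and the next, $\psi_j=0$. The agents of a set $U$ hold

$$f_{j,t}(x,v)=\frac{NL}{|U|}\sqrt{\|x-u_t\|^2+\varepsilon_0^2}, \tag{13}$$

and all other costs are zero. Then $u_t$ minimizes $f_t$, and $f_t(x)-f_t(u_t)\ge L\|x-u_t\|-L\varepsilon_0$. As $\varepsilon_0>0$ is arbitrary, it suffices to bound the expected distances from below.

**Proof of Lemma 6.** Identify $\mathbb R^2$ with $\mathbb C$, and let

$$\gamma=\min\Big\{\big(2T\alpha(1-\alpha)\big)^{-1/2},\ (2r\alpha)^{-1}\Big\}\le1 .$$

Divide time into epochs of $r+1$ rounds, each with an independent uniform sign $\sigma$. During an epoch, the agents of $U$ observe multiplication by $e^{\mathrm i\sigma\gamma}$, and the others observe the identity. Let $u_1=Q$ and $u_{t+1}=\bar A_tu_t$.

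Write $1-\alpha+\alpha e^{\mathrm i\gamma}=\rho e^{\mathrm i\vartheta}$. Then $1-\rho^2\le\alpha(1-\alpha)\gamma^2\le1/(2T)$, so $\|u_t\|^2\ge Q^2/2$ throughout. Also

$$\tfrac45\alpha\gamma\le\alpha\sin\gamma\le\vartheta\le\alpha\tan\gamma\le2\alpha\gamma\le1/r .$$

Number the rounds of an epoch $s=0,\dots,r$, and condition on the earlier signs. The decisions of an agent at distance greater than $r$ from $U$ are independent of the current sign. The two possible comparators in round $s$ are $2\|u_s\|\sin(s\vartheta)$ apart, so the expected distance is $\gtrsim Qs\alpha\gamma$.

Complete epochs cover at least $T/2$ rounds. The expected regret is therefore $\gtrsim LQTr\alpha\gamma$, as claimed. ∎

## Appendix G

**Proof of Lemma 7.** The comparator will encode a random string. An observation that needs $d_j$ rounds to reach agent $i$ will reveal only the letters fewer than $d_j$ positions ahead.

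Let $U=[N]\setminus B_m$ and $\varphi(r)=\sum_{k=r}^m1/|B_k|$ for $r\ge1$. This sequence is nonincreasing and convex, and it vanishes for $r>m$. Furthermore,

$$\sum_r\varphi(r)=S,\qquad \sum_j\varphi(d_j)^2=\sum_{k\le m}\frac{2k-1}{|B_k|}\le2S. \tag{14}$$

Set $\epsilon=\frac Q{24}\min\{\sqrt{N/(ST)},\,1/S\}$. Start from a vector of norm $Q$, and divide time into epochs with rounds $s=0,\dots,m$.

*Step 1: the comparator.* Fix an epoch and its initial point $u_0$, and put $\mathbf n=u_0/\|u_0\|$. Draw $\sigma$ uniformly from $\{\pm1\}^{2m}$. Assign orthonormal vectors $\mathbf e(\sigma_{\le k})$ to all nonempty prefixes, orthogonal to all vectors used earlier. For $k\ge s$, let

$$H_s(k)=\sum_{r=k-s+1}^k\varphi(r).$$

This quantity is nonincreasing in $k$ and vanishes for $k\ge s+m$. Put $\xi_0=0$ and, for $1\le s\le m+1$,

$$\xi_s=\epsilon\sum_{k=s}^{2m}\sqrt{H_s(k)^2-H_s(k+1)^2}\;\mathbf e(\sigma_{\le k}).$$

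Then $\|\xi_s\|\le\epsilon S$. If two strings first differ at $k\ge s$, their vectors $\xi_s$ are $\sqrt2\,\epsilon H_s(k)$ apart. The maps below will produce $u_s=\rho_s\mathbf n+\xi_s$, with $\rho_s$ independent of $\sigma$.

*Step 2: local images.* Fix $s$ and $j\in B_m$. Write $k_0=s+d_j$, $\phi_k=\varphi(k-s)$ and

$$H(k)=H_{s+1}(k)=\phi_k+\dots+\phi_{k+s}=H_s(k)+\phi_k .$$

For $k\ge k_0$, let $\lambda_k=\max_{k_0\le l\le k}\phi_l/H(l)\in[0,1]$, with $0/0=0$. Obtain $\zeta_j$ from $\xi_{s+1}$ by multiplying its $k$th coefficient by $1-\lambda_k$ for every $k\ge k_0$.

If two strings first differ at $k\ge k_0$, the distance between their vectors $\zeta_j$ is at most

$$\sqrt2\,\epsilon(1-\lambda_k)H(k)\le\sqrt2\,\epsilon H_s(k). \tag{15}$$

We claim that

$$\|\zeta_j-\xi_{s+1}\|\le6\epsilon\varphi(d_j). \tag{16}$$

Split $[k_0,s+m]$ into blocks starting at $k_0<k_1<\cdots$, where $k_{a+1}$ is the first index with $\phi_k<\phi_{k_a}/2$. Take $l>k_a$ in block $a$, and put $g=l-k_a$ and $h=\min\{g,s+1\}$. Then $H(k_a)-H(l)\le h\phi_{k_a}\le2h\phi_l$. Convexity gives $\phi_{l+x}\ge\phi_l(1-x/g)$ for $x\ge0$, so $H(l)\ge h\phi_l/2$. Hence $H(k_a)\le5H(l)$.

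It follows that $\lambda_k^2\le25\sum_{a:\,k_a\le k}\phi_{k_a}^2/H(k_a)^2$. Therefore

$$\sum_{k\ge k_0}\lambda_k^2\big(H(k)^2-H(k+1)^2\big)\le25\sum_a\phi_{k_a}^2\le36\phi_{k_0}^2,$$

which proves (16).

Give all agents of $U$ the common vector $\zeta_j$ that makes $\bar\zeta=\xi_{s+1}$. Since $|U|\ge|B_m|$, their total contribution to $|\zeta^\perp|^2$ is at most that of $B_m$. By (14) and (16),

$$|\zeta^\perp|^2\le144\epsilon^2S/N. \tag{17}$$

For every $j$, the norm $\|\zeta_j\|$ is independent of $\sigma$ and is at most $2\epsilon S\le Q/12$.

*Step 3: the maps.* Prescribe

$$A_{j,s}(0)=0,\qquad A_{j,s}(u_s)=\sqrt{\|u_s\|^2-\|\zeta_j\|^2}\;\mathbf n+\zeta_j .$$

For $j\in U$, impose this for the actual string only. For $j\in B_m$, impose it for all strings that share the actual prefix $\sigma_{<s+d_j}$. Norms are preserved, so (15) shows that each prescription is well defined and non-expansive. Extend it by (F2), with the extension depending only on the prescription. Assumption 3 holds with $p=0$ and $b=0$.

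Define $u_{s+1}=\bar A_s(u_s)$, which has the form announced in Step 1. The point $u_{m+1}$ starts the next epoch.

The loss $\|u_s\|^2-\|u_{s+1}\|^2$ is the variance of the $N$ images. While $\|u_s\|^2\ge Q^2/2$, the square root above is 1-Lipschitz in $\zeta_j$. By (17), the loss is then at most $2|\zeta^\perp|^2\le Q^2/(2T)$. By induction, $\|u_t\|^2\ge Q^2/2$ in all $T$ rounds, so the construction is valid.

*Step 4: the regret.* By round $s\le m$, agent $i$ has received no data of this epoch from $U$. The data it has received from $B_m$ depend only on $\sigma_{<s}$. For $s\ge1$, flipping $\sigma_s$ leaves its decision unchanged and moves $u_s$ by

$$\sqrt2\,\epsilon H_s(s)\ge\sqrt2\,\epsilon sS/m .$$

Summing over complete epochs gives expected regret $\gtrsim L\epsilon ST$, as claimed. ∎

## Appendix H

**Proof of Theorems 1(a) and 2(a).** The bound $2LQT$ is trivial, so assume $K\le T$. Run copies of the algorithm with step sizes $\eta_k=2^k\eta_0$ for $0\le k\le\lceil\log_2T\rceil$. Take $\eta_0=Q/(LM_i\sqrt T)$ for Algorithm 1 and $\eta_0=Q/(L\sqrt T)$ for Algorithm 2. By Lemmas 4 and 5, the copy with $2^k\le\sqrt K<2^{k+1}$ satisfies the required bound.

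Charge each copy its loss $f_t(x_{i,t})$ or $\ell_t(x_t)$, respectively. These losses lie in an interval of length $4LQ$ and are available after $\tau$ rounds. Run exponential weights separately on each residue class modulo $\tau$, with prior $\pi_k\ge2^{-k-1}$ and rate $\sqrt{\tau/T}/(LQ)$. Play the weighted mean of the copies' decisions.

By convexity and (F5), the additional regret is at most

$$(k+3)LQ\sqrt{\tau T}\le3LQ\sqrt{\tau TK},$$

which both bounds absorb. For Theorem 1, all agents run their own copies in parallel. For Theorem 2, the weights are common to all agents, and each copy starts a bounded number of averages per round. ∎

**Proof of Theorems 1(b) and 2(b).** First let $C=0$.

We begin with the usual delay construction. Let all maps be identities, put $h=\min\{D_i,T\}$, and fix a unit vector $\mathbf e$. An agent farthest from $i$ holds the cost $NL\sigma\langle\mathbf e,x\rangle$, with an independent uniform sign on each of $\lfloor T/h\rfloor$ epochs of length $h$. All other costs are zero. Agent $i$ has zero expected loss. Comparing with the better of $\pm Q\mathbf e$ and using Khintchine's inequality gives

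$$\mathbb E\operatorname{Reg}_i(T)\gtrsim LQh\sqrt{\lfloor T/h\rfloor}\gtrsim LQ\min\{T,\sqrt{D_iT}\}.$$

This settles the case $T\le D_i$, so assume $T>D_i$.

Take any $r<D_i$, and let $U=[N]\setminus B_r$ and $\alpha=|U|/N$. If $r\alpha<1/2$, then $r^2\omega_r\le2r^2\alpha<D_i$, and this term of (1) is already covered. Otherwise, Lemma 6 gives the lower bound $LQ\min\{T,r\sqrt{\omega_rT}\}$, up to a constant. This proves Theorem 1(b) for the linear class when $C=0$. These instances embed in any higher dimension. Since $NS\ge\sum_{r\le m}r\omega_r$, Lemma 7 supplies the remaining term for the general class.

For $C>0$, let $k=\min\{T,\lfloor1+C/(2Q)\rfloor\}$. Concatenate $k$ independent instances of length $T'=\lfloor T/k\rfloor$. In any remaining rounds, use zero costs and identity maps, and let the comparator follow the dynamics. Each of the $k-1$ restarts adds at most $2Q$ to $C_T$, so $C_T\le C$. The expected regret is

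$$\gtrsim LQk\min\{T',M_i\sqrt{T'}\}\gtrsim LQ\min\Big\{T,\ M_i\sqrt{T(1+C/Q)}\Big\}.$$

Some instance in the support attains at least this expectation, which proves Theorem 1(b).

For Theorem 2(b), use the same concatenation with Lemma 6, taking $U$ to be one of the two sets. Here $\alpha\ge1/4$, $r\alpha\ge1/2$ and $T'\ge r^2>r$. Every agent of the other set has expected regret $\gtrsim LQr\sqrt{T(1+C/Q)}$. All other agents have nonnegative regret, because the comparators are minimizers. ∎
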